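\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\halve}{\textsc{Halve}}
\newcommand{\curv}{\textsc{Curvature}}

\title{Escaping Saddle Points in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steepest descent finds stationary points at a dimension-free rate in every norm, including the max norm behind sign descent and the spectral norm behind Muon. Almost dimension-free guarantees for escaping saddle points, in contrast, have been Euclidean. We show that they hold in every norm that is close to a uniformly smooth one. In the $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$, our method finds a second-order critical point with $\epsilon^{-7/4}\operatorname{polylog}(d/\epsilon)$ gradients and Hessian-vector products, which is the optimal Euclidean rate up to logarithms. It alternates between a gradient-focused and a Hessian-focused subroutine, and the latter learns a Euclidean metric adapted to the current Hessian. We also prove that, in every norm, the number of oracle calls must grow as a power of the type-2 constant, up to logarithms. Hence saddle points can be escaped at polylogarithmic cost in $\ell_p$ or Schatten-$p$ if and only if $p\ge2$.
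\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is nonconvex, and its gradient and Hessian are Lipschitz with respect to a given norm $\|\cdot\|$ with dual $\|\cdot\|_*$. The choice of norm matters in high dimension. Sign descent is steepest descent in $\ell_\infty$ and is a common model for Adam, while Muon is built on steepest descent in the spectral norm \cite{balles,bernstein}.

For first-order stationarity the norm causes no difficulty: steepest descent reaches $\|\nabla f(x)\|_*\le\epsilon$ in $O(\epsilon^{-2})$ steps, whatever the dimension. Such a point may be a saddle. To exclude strict saddles in the same geometry, one also asks that $v^\top\nabla^2f(x)v\ge-\gamma\|v\|^2$ for all $v$. In the Euclidean norm, both conditions can be met for $\gamma=\sqrt\epsilon$ with $\epsilon^{-7/4}\operatorname{polylog}(d/\epsilon)$ gradients and Hessian-vector products \cite{agarwal,carmon,jin18}. \emph{In which other norms is this possible?}

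The two standard routes lose a power of the dimension. In $\ell_\infty$, a Euclidean method has to be run with tolerances $\epsilon/\sqrt d$ and $\gamma/d$, which gives a bound of order $d^{7/8}\epsilon^{-7/4}+d^{7/2}\gamma^{-7/2}$. Alternatively, one can assemble each Hessian and round a semidefinite relaxation, at a cost of $d$ products per iteration. The underlying obstacle is that an eigenvector need not be a useful direction. The bottom eigenvector may sit on a single coordinate, while a step of the same $\ell_\infty$ length in another direction gains nearly $d$ times more.

We state our method in the framework of Reddi et al.\ \cite{reddi}. They interleave a gradient-focused and a Hessian-focused subroutine, and analyze the combination using only the decrease that each one guarantees. Their theory is Euclidean, but this accounting needs no inner product. In their deep learning experiments, they pair Adam with a second-order step whose regularizer uses a diagonal metric, updated by a heuristic moving average. We show that a Hessian-focused subroutine can learn its metric provably, and that this is enough to remove the power of $d$.

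\textbf{Main Contributions:} We give a subroutine that either finds negative curvature in the given norm or returns a small quadratic form that convexifies the Hessian (Theorem~\ref{thm:curv}). Its main step solves a convex problem with a Gaussian linear term and adds the Hessian of the squared norm at the solution to the metric. Stein's identity shows that one sample suffices for this update. For $\kappa$-regular norms (Definition~\ref{def:reg}) we obtain second-order critical points with $\tilde O(\kappa^{7/2}\epsilon^{-7/4})$ oracle calls (Theorem~\ref{thm:acc}). The max norm and the spectral norm have $\kappa=O(\log d)$. To our knowledge this is the first almost dimension-free second-order guarantee in either norm, and the first such rate below $\epsilon^{-2}$ with these oracles even for first-order stationarity. Conversely, every norm with type-2 constant $T_2$ requires $\tilde\Omega(T_2^{2/7})$ calls at constant accuracy (Theorem~\ref{thm:lower}). The two bounds answer the question above for all $\ell_p$ and Schatten norms.

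\paragraph{Related Work.}
Second-order guarantees go back to cubic regularization \cite{nesterov}. Almost dimension-free Euclidean methods appear in \cite{agarwal,carmon,jin17,jin18}. Our accelerated outer loop follows Carmon et al.\ \cite{carmon}, who alternate negative curvature steps with almost convex minimization. The Euclidean exponent $7/4$ was recently shown to be optimal for deterministic methods \cite{dzhou}, for randomized methods \cite{zhang}, and with Hessian-vector products \cite{qzhou}. The closest non-Euclidean work we know is that of Gratton and Toint \cite{gratton}, who regularize with a general norm, but use full Hessians and measure curvature in the Euclidean sense. For smooth convex minimization in $\ell_\infty$ without a Lipschitz Hessian, acceleration is essentially impossible \cite{guzman}.

Maximizing a quadratic form over a unit ball has its own literature. Logarithmic approximations for the cube are given in \cite{nrt,charikar}, and Bhattiprolu, Lee and Naor \cite{bln} relate approximability over general bodies to the type-2 constant. These algorithms read the whole matrix. The existence of a good Euclidean metric for each Hessian follows from Kwapie\'n's factorization theorem (see \cite{tomczak}); our task is to find one from few products. We borrow the use of resolvent powers as a potential from spectral sparsification \cite{alo,leesun}, and repeated halving of a regularizer from work on preconditioning \cite{lmp,jambulapati}. Our lower bound uses the behavior of Wishart matrices under adaptive queries, as in \cite{braverman,sun}.

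\section{Background \& Problem Setup}
We write $|\cdot|$ for the Euclidean norm and $\|B\|_2$ for the Euclidean operator norm. For symmetric $B$, let $\|B\|=\max_{\|v\|\le1}\|Bv\|_*$. If $B\succeq0$, this equals $\max_{\|v\|\le1}v^\top Bv$. The letters $c$ and $C$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector. We assume that
\begin{equation}\label{eq:class}
\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad f(x^0)-\inf f\le\Delta,
\end{equation}
and that the norm, the initial point $x^0$ and the three constants are known.

\begin{definition}
A point $x$ is \emph{$(\epsilon,\gamma)$-critical} if $\|\nabla f(x)\|_*\le\epsilon$ and $v^\top\nabla^2f(x)v\ge-\gamma\|v\|^2$ for all $v$.
\end{definition}

The second condition always holds at $\gamma=L$, so we take $\gamma\le L$. A \emph{gradient call} returns $(f(x),\nabla f(x))$ for a chosen $x$. A \emph{product call} returns $\nabla^2f(x)v$ for chosen $x$ and $v$. We count these calls, and as usual in oracle complexity, we do not charge for computations that do not involve $f$.

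\begin{definition}\label{def:reg}
A norm is \emph{$\kappa$-smooth} if $\|x+v\|^2+\|x-v\|^2\le2\|x\|^2+2\kappa\|v\|^2$ for all $x,v$. It is \emph{$\kappa$-regular} if it is within a factor $2$ of a $\kappa$-smooth norm.
\end{definition}

Up to constants this is the notion of \cite{juditsky}. For $2\le p<\infty$, the $\ell_p$ and Schatten-$p$ norms are $(p-1)$-smooth \cite{bcl}. For $p\ge p_0=\log_2(4d)$, including $p=\infty$, they are within a factor $2$ of the norm with exponent $p_0$. So all of them are $O(\log d)$-regular. Regularity passes to subspaces. Block-diagonal matrices therefore give the same bound for the maximum of the spectral norms of the layers of a network.

Changing the norm by a factor $2$ changes $L,M,\epsilon,\gamma$ by constant factors. In Sections~\ref{sec:frame} and~\ref{sec:inst} we therefore assume that the norm is $\kappa$-smooth. Then $\psi=\frac12\|\cdot\|^2$ has a Lipschitz gradient, and
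\begin{equation}\label{eq:psi}
\langle\nabla\psi(u),u\rangle=\|u\|^2,\qquad\|\nabla\psi(u)\|_*=\|u\|,\qquad 0\le v^\top\nabla^2\psi(u)v\le\kappa\|v\|^2\ \text{ for a.e. }u.
\end{equation}
By John's theorem we may choose coordinates in which $|v|\le\|v\|\le\sqrt d\,|v|$.

\section{Generic Framework}\label{sec:frame}
Algorithm~\ref{alg:frame} adapts the alternation of \cite{reddi} in two ways. The Hessian-focused subroutine is allowed an approximation factor $\alpha\ge1$. Also, when it finds no direction, it hands a certificate to the gradient-focused subroutine. Fix a working tolerance $\gamma_0\le L$, and put
\[
\mu=\gamma_0/\alpha,\qquad h=\mu^3/(3M^2).
\]
We require the following behavior.
\begin{itemize}[leftmargin=*]
\item The Hessian-focused subroutine, given $H=\nabla^2f(x)$, returns one of:
\begin{enumerate}[label=\textbf{H.\arabic*}]
\item\label{h1} a vector $v$ with $\|v\|=1$ and $v^\top Hv\le-\mu$;
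\item\label{h2} a matrix $D\succ0$ with $\|D\|\le\gamma_0$ and $H\succeq-D$.
\end{enumerate}
\item The gradient-focused subroutine, given $x$ and $D$, returns one of:
\begin{enumerate}[label=\textbf{G.\arabic*}]
\item\label{g1} an $(\epsilon,\gamma)$-critical point $y$, marked as final;
\item\label{g2} a point $y$ with $f(y)\le f(x)-h$.
\end{enumerate}
\end{itemize}

\begin{algorithm}[t]\small
\caption{Alternation in a general norm}\label{alg:frame}
\begin{algorithmic}[1]
\STATE $x\leftarrow x^0$
\LOOP
\STATE\label{ln:opt} Optionally move $x$ by first-order steps that do not increase $f$
\STATE Call the Hessian-focused subroutine on $\nabla^2f(x)$
\IF{it returns a vector $v$}
\STATE Choose the sign of $v$ so that $\langle\nabla f(x),v\rangle\le0$, and set $x\leftarrow x+(\mu/M)v$
\ELSE
\STATE Get $y$ from the gradient-focused subroutine; \textbf{return} $y$ if it is final, else set $x\leftarrow y$
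\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection*{Convergence Analysis}
\begin{theorem}\label{thm:frame}
If both subroutines behave as required, Algorithm~\ref{alg:frame} returns an $(\epsilon,\gamma)$-critical point within $T=1+3\alpha^3\Delta M^2/\gamma_0^3$ iterations.
\end{theorem}

The short proof is in Appendix~\ref{app:outer}. The dimension can enter only through $\alpha$ and through the cost of an iteration. We now bound both.

\section{Concrete Instantiations}\label{sec:inst}
We first build the Hessian-focused subroutine, and then combine it with two gradient-focused methods. For a failure probability $\zeta\in(0,1)$, set
\[
\ell=\log\Big(\frac{4d\kappa L}{\zeta\gamma_0}\Big(1+\frac{\Delta M^2}{\gamma_0^3}\Big)\Big),\qquad N=\lceil C_1\ell\rceil,\qquad\alpha=4\kappa N,
\]
where $C_1$ is a sufficiently large absolute constant.

\subsection{Learning the metric}
Suppose we hold a crude certificate $A\preceq D$ for a symmetric matrix $A$. Algorithm~\ref{alg:halve} tries to replace $D$ by $D/2+Z$, where $Z$ is small in the given norm.

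In each round, inverse iteration produces a Gaussian vector $g$ concentrated on the directions where the current certificate is tightest. A convex problem then looks for a vector $u$ that follows $g$ and has small norm. If $u$ has large curvature relative to $\|u\|^2$, we are done. If not, the penalty $\|u\|^2$ must have resisted $g$, and we record this by adding its Hessian at $u$ to $Z$. By \eqref{eq:psi}, every such Hessian is small.

\begin{algorithm}[t]\small
\caption{$\halve(A,D,\nu)$, written in coordinates in which $D=I$}\label{alg:halve}
\begin{algorithmic}[1]
\STATE $q=\lceil10\ln(2d)\rceil$, \ $\Lambda=10\kappa d$, \ $\rho=1/(100\Lambda\sqrt d)$, \ $\phi(u)=\nu\,\E\psi(u+\rho\xi)$, \ $Z\leftarrow0$
\FOR{$N$ rounds}
\STATE $S=2I+Z-A$, \ $R=2S^{-1}$, \ and $g=R^q\xi$ for a fresh $\xi$
\STATE Compute an approximation $\tilde u$ to $u=\arg\min_z\frac12z^\top Sz+\phi(z)-\langle g,z\rangle$ (see Appendix~\ref{app:halve})
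\STATE \textbf{if} $\tilde u^\top A\tilde u-\nu\|\tilde u\|^2\ge1/400$ \textbf{then return} $\tilde u/\|\tilde u\|$
\STATE $Z\leftarrow Z+\nabla^2\phi(\tilde u)$
\ENDFOR
\STATE \textbf{return} $Z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
Suppose that $-\chi D\preceq A\preceq D$ for a known $\chi\ge1$, and that $\nu>0$ satisfies $\nu\|v\|^2\le10d\,v^\top Dv$ for all $v$. Then $\halve(A,D,\nu)$ uses $O(N\sqrt\chi\log^2(2d\kappa\chi))$ products with $A$. With probability at least $1-e^{-cN}$, it returns either $v$ with $\|v\|=1$ and $v^\top Av>\nu$, or $Z\succeq0$ with
\[
A\preceq D/2+Z,\qquad\|Z\|\le\kappa\nu N.
\]
\end{lemma}

The proof is in Appendix~\ref{app:halve}. The issue is that a matrix computed from one sample must improve the certificate on the whole distribution of samples. Gaussian integration by parts \cite{stein} gives exactly this:
\begin{equation}\label{eq:stein}
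\E\langle g,u\rangle=\E\tr\big(R^{2q}(S+\nabla^2\phi(u))^{-1}\big).
\end{equation}
The left side concerns the sample, while the right side tests the updated matrix against the full covariance.

Algorithm~\ref{alg:curv} uses \halve{} in two stages. The first learns a metric $P$ in which the Hessian is bounded. The second shrinks $P$ to a certificate of size $\gamma_0$.

\begin{algorithm}[t]\small
\caption{$\curv(H)$}\label{alg:curv}
\begin{algorithmic}[1]
\STATE $P\leftarrow dL\cdot I$
\FOR{$J_1=\lceil\log_2d\rceil$ steps}
\STATE $P\leftarrow P/2+\halve(H,P,L)+\halve(-H,P,L)$
\ENDFOR
\STATE $D\leftarrow P$
\FOR{$J_2=\lceil\log_2(10\kappa NL/\gamma_0)\rceil$ steps}
\STATE Call $\halve(-H,D,\mu)$; if it returns a vector, \textbf{return} it; if it returns $Z$, set $D\leftarrow D/2+Z$
\ENDFOR
\STATE \textbf{return} $D$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:curv}
If $\|H\|\le L$, then \curv{} uses $O(\ell^4\sqrt{\kappa L/\gamma_0})$ products with $H$. With probability at least $1-\zeta/T$, its output satisfies \ref{h1}, or satisfies \ref{h2} together with
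\begin{equation}\label{eq:extra}
H\preceq(5\alpha L/\gamma_0)D,\qquad\mu\|v\|^2\le10d\,v^\top Dv\quad\text{for all }v.
\end{equation}
\end{theorem}

Appendix~\ref{app:curv} gives the proof. Both methods below use \curv{} as their Hessian-focused subroutine, and both are analyzed in Appendix~\ref{app:outer}.

\subsection{Steepest descent}
The first method consults the Hessian only at points with a small gradient. In line~\ref{ln:opt}, while $\|\nabla f(x)\|_*>\epsilon$, replace $x$ by $x-L^{-1}\|\nabla f(x)\|_*\,s$, where $s$ maximizes $\langle\nabla f(x),s\rangle$ over the unit ball. Take $\gamma_0=\gamma$, and mark $x$ as final whenever \curv{} returns a certificate.

\begin{theorem}\label{thm:sd}
With probability at least $1-\zeta$, this method returns an $(\epsilon,\gamma)$-critical point after at most $2L\Delta/\epsilon^2+T$ gradient calls and $O(T\ell^4\sqrt{\kappa L/\gamma})$ product calls, where $T=O(1+\kappa^3\ell^3\Delta M^2/\gamma^3)$.
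\end{theorem}

In particular, sign descent and spectral descent can be made to escape saddle points with a number of products that is independent of $\epsilon$ and polylogarithmic in $d$.

\subsection{Accelerated descent}
The certificate is also a preconditioner. Skip line~\ref{ln:opt}, and take $\gamma_0=\frac12\min\{\gamma,\sqrt{M\epsilon}\}$ and $r=\gamma_0/M$. Given $x$ and $D$, apply the accelerated proximal gradient method, in the metric $D$, to the convex model
\begin{equation}\label{eq:model}
\mathfrak m(s)=\langle\nabla f(x),s\rangle+\tfrac12s^\top(H+2D)s+\tfrac{\gamma_0}2\|s\|^2.
\end{equation}
Let $\tilde s$ be the result. If $\|\tilde s\|<r$, return $x+\tilde s$ as final. Otherwise return $x+r\tilde s/\|\tilde s\|$.

\begin{theorem}\label{thm:acc}
With probability at least $1-\zeta$, this method returns an $(\epsilon,\gamma)$-critical point after
\[
O\Big(\kappa^{7/2}\ell^7\sqrt{L/\gamma_0}\,\big(1+\Delta M^2/\gamma_0^3\big)\Big)
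\]
oracle calls.
\end{theorem}

\begin{corollary}\label{cor:p}
Let $2\le p\le\infty$ and $\epsilon\le\min\{L^2/M,\Delta^{2/3}M^{1/3}\}$. In the $\ell_p$ or Schatten-$p$ norm, an $(\epsilon,\sqrt{M\epsilon})$-critical point can be found with probability at least $1-\zeta$ using $\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}\operatorname{poly}(\ell)$ oracle calls.
\end{corollary}

These norms are no easier than the Euclidean one. Suppose $\Phi:\R^k\to\R^d$ satisfies $|w|/2\le\|\Phi w\|_*\le|w|$. If $F$ obeys \eqref{eq:class} in the Euclidean norm, then $f(x)=F(\Phi^\top x)$ obeys it in $\|\cdot\|$, and $\|\nabla f(x)\|_*\le\epsilon$ implies $|\nabla F(\Phi^\top x)|\le2\epsilon$. For $\ell_p$ with $p\ge2$, such a map exists with $k\ge cd$ \cite{flm}. For Schatten norms, use a single column. So the Euclidean bound $\Omega(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ of \cite[Proposition 3]{qzhou}, which holds for small $\epsilon$ in high dimension, applies here too.

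\subsection{Practical Considerations}
For $\ell_p$ we have $\nabla^2\psi(u)\preceq(p-1)\operatorname{diag}\big((|u_i|/\|u\|_p)^{p-2}\big)$. The learned metric thus resembles a decaying sum of coordinatewise powers, as in the heuristic of \cite{reddi}. The powers are taken of the vectors $u$ rather than of gradients.

In exact arithmetic, gradient calls alone suffice. The quotient $(\nabla f(x+tv)-\nabla f(x))/t$ is within $Mt\|v\|^2/2$ of $\nabla^2f(x)v$. Products are used only in proximal gradient iterations, which are Lipschitz maps with known constants, and in the test of Algorithm~\ref{alg:halve}, which tolerates any error below $1/400$. A sufficiently small $t$ therefore preserves all guarantees. We have not optimized the logarithms or the work between oracle calls, and we make no claim about practical speed.

\section{Lower Bound}\label{sec:lower}
Now let the norm be arbitrary. Its \emph{type-2 constant} $T_2$ is the least number such that $\E\|\sum_i\xi_ix_i\|^2\le T_2^2\sum_i\|x_i\|^2$ for all finite families $(x_i)$. A $\kappa$-regular norm has $T_2=O(\sqrt\kappa)$.

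\begin{theorem}\label{thm:lower}
Fix any norm on $\R^d$, and let $L=3$, $M=\Delta=1$ and $x^0=0$. Suppose a randomized algorithm makes at most $Q$ oracle calls and, for every $f$ satisfying \eqref{eq:class}, returns a $(10^{-8},1/2)$-critical point with probability at least $1/2$. Then
\[
Q\ge\Big\lfloor c\,\big(T_2/\log^3(2d)\big)^{2/7}\Big\rfloor.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, hides one direction of negative curvature behind positive semidefinite noise. When $T_2$ is large, the noise can be small in the given norm and still have large Euclidean eigenvalues. We arrange that its approximate null vectors are hard to find, so that it masks every query.

Coordinate vectors show that $T_2\ge c\,n^{1/p-1/2}$ for $\ell_p$ on $\R^n$, and diagonal matrices give the same for Schatten-$p$ on $\R^{n\times n}$. Together with Theorem~\ref{thm:acc}, this locates the threshold.

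\begin{corollary}\label{cor:dich}
Fix $p\in[1,\infty]$ and the parameters of Theorem~\ref{thm:lower}. In the $\ell_p$ and Schatten-$p$ norms, the oracle complexity of finding a critical point is at most $\operatorname{polylog}(n)$ if $p\ge2$, and at least $n^{(2/p-1)/7}/\operatorname{polylog}(n)$ if $p<2$.
\end{corollary}

\section{Discussion}
First-order stationarity is dimension-free in every norm, but second-order criticality is not. It is almost dimension-free in the max norm and the spectral norm, where it costs no more than in Euclidean space up to logarithms. It requires a power of the dimension in $\ell_1$ and the nuclear norm.

Some gaps remain. For a general norm our upper bound depends on $\kappa$ and our lower bound on $T_2$, so they decide the question only when $\kappa$ is polylogarithmic or $T_2$ is not. We do not determine the exact power of the dimension for $p<2$. Finally, our oracles are exact, and we leave stochastic and finite-sum versions open.

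\appendix
\begin{center}\bfseries\large Appendix: Escaping Saddle Points in Non-Euclidean Norms\end{center}

The published results that we use are stated in Appendix~\ref{app:other} as (K1)--(K5).

\section{Proof of Lemma~\ref{lem:halve}}\label{app:halve}
The statement is invariant under linear changes of coordinates, so let $D=I$. Throughout the run $Z\succeq0$. Hence $S\succeq I$ and $\|R\|_2\le2$.

\textbf{The penalty.} By \eqref{eq:psi} and the hypothesis, $0\preceq\nu\nabla^2\psi\preceq\Lambda I$ almost everywhere. The Gaussian average $\phi$ is smooth, convex and even, so it is minimized at $0$. Moreover,
\begin{equation}\label{eq:phi}
\|\nabla^2\phi(u)\|\le\kappa\nu,\qquad|\nabla\phi(u)-\nu\nabla\psi(u)|\le\Lambda\rho\sqrt d=0.01,\qquad\|\nabla^2\phi(u)-\nabla^2\phi(u')\|_2\le\frac\Lambda\rho|u-u'|.
\end{equation}
The last bound holds because $u+\rho\xi$ and $u'+\rho\xi$ are within $|u-u'|/\rho$ in total variation. The first gives $\|Z\|\le\kappa\nu N$.

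The minimizer $u=u(g)$ solves $Su+\nabla\phi(u)=g$. Thus $u(\cdot)$ is smooth, with Jacobian $(S+\nabla^2\phi(u))^{-1}$. It is $1$-Lipschitz, and $|u|\le|g|$. Since $g$ has covariance $R^{2q}$, Gaussian integration by parts gives \eqref{eq:stein}.

\textbf{Computing $\tilde u$.} Apply (K1) with $B=2I-A$, whose spectrum lies in $[1,2+\chi]$, and put all other terms in the proximal part. If the linear term is $-\langle b,z\rangle$, the initial gap is at most $|b|^2/2$. So $O(\sqrt\chi\log(1/\eta))$ products give $u(b)$ within $\eta|b|$, for any $\eta\le1/2$. Omitting $\phi$ gives $S^{-1}b$ in the same way. We make $q$ linear solves to approximate $g$, followed by one nonlinear solve. Each approximate application of $R$ increases lengths by a factor of at most $3$, and so $|\tilde u-u|\le(q+1)3^q\eta|\xi|$.

Let $\ex(z)=z^\top Az-\nu\|z\|^2$. Then $|\nabla\ex(z)|\le2(\chi+\Lambda)|z|$, and $|u|\le2^q|\xi|$. Let $\mathcal B$ be the event $|\xi|\le100\sqrt d$, which has probability at least $1-10^{-4}$. Since $3^q$ is polynomial in $d$, the choice $\eta=(2d\kappa\chi)^{-C}$ ensures that on $\mathcal B$
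\begin{equation}\label{eq:acc}
|\ex(\tilde u)-\ex(u)|\le1/200,\qquad\|\nabla^2\phi(\tilde u)-\nabla^2\phi(u)\|_2\le0.01.
\end{equation}
There are at most $N(q+1)$ solves and $N$ tests, which gives the stated number of products.

\textbf{The potential.} Let $\Psi=\tr R^{2q+1}$, and use primes for values after a round. We have $0\prec R'\preceq R$, so neither $\Psi$ nor $\|R\|_2$ ever increases. Let $(\lambda_i,z_i)$ be orthonormal eigenpairs of $R'$. By Jensen's inequality,
\begin{equation}\label{eq:pot}
\tr(R^{2q}R')=\sum_i\lambda_i\,z_i^\top R^{2q}z_i\ge\sum_i\lambda_i(z_i^\top Rz_i)^{2q}\ge\sum_i\lambda_i^{2q+1}=\Psi'.
\end{equation}

Condition on the start of a round with $\|R\|_2>4/3$. We claim that with probability at least $9\cdot10^{-4}$, the round either returns a vector or achieves $\Psi'\le0.99\Psi$. Let $\mathcal E$ be the event $\ex(u)\ge0.01$.

\textbf{Case I}: $\PP(\mathcal E)\ge10^{-3}$. On $\mathcal E\cap\mathcal B$ we have $\ex(\tilde u)\ge1/200$ by \eqref{eq:acc}, so a vector is returned.

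\textbf{Case II}: $\PP(\mathcal E)<10^{-3}$. The equation for $u$, together with \eqref{eq:psi} and \eqref{eq:phi}, gives
\[
\langle g,u\rangle=u^\top Su+\langle\nabla\phi(u),u\rangle\ge2|u|^2-\ex(u)-0.01|g|.
\]
Combining this with $2\langle g,u\rangle\le\frac12|g|^2+2|u|^2$, we get
\[
\langle g,u\rangle\le\tfrac12|g|^2+\ex(u)+0.01|g|.
\]
We use this bound outside $\mathcal E$, and the bound $\langle g,u\rangle\le|g|^2$ on $\mathcal E$. Put $\tau=\E|g|^2=\tr R^{2q}\ge1$. Since $\E|g|^4\le3\tau^2$, the Cauchy--Schwarz inequality gives
\[
2\,\E\langle g,u\rangle\le\tau+0.02+0.02\sqrt\tau+\tau\sqrt{3\PP(\mathcal E)}\le1.1\tau.
\]
By H\"older's inequality and the choice of $q$,
\[
\tau\le d^{1/(2q+1)}\Psi^{2q/(2q+1)}\le1.06\,\Psi/\|R\|_2\le0.8\Psi.
\]
Let $Y=2\tr(R^{2q}(S+\nabla^2\phi(u))^{-1})\ge0$. By \eqref{eq:stein}, $\E Y\le0.88\Psi$. By Markov's inequality, $Y\le0.98\Psi$ with probability at least $0.1$. On $\mathcal B$, the bound \eqref{eq:acc} and $S\succeq I$ give $S+\nabla^2\phi(u)\preceq1.01(S+\nabla^2\phi(\tilde u))$. If both events occur and no vector is returned, then \eqref{eq:pot} gives $\Psi'\le1.01Y\le0.99\Psi$. This proves the claim.

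Initially $\Psi\le d\,2^{2q+1}$, and $\Psi>1$ whenever $\|R\|_2>4/3$. So the decrease can occur only $O(\log(2d))$ times while $\|R\|_2>4/3$. Since $N\ge C_1\log(2d)$, a binomial tail bound shows that with probability at least $1-e^{-cN}$, the algorithm returns a vector or ends with $\|R\|_2\le4/3$. A returned vector has $\ex>0$, as required. In the other case $S\succeq\frac32I$, which says that $A\preceq I/2+Z$. \qed

\section{Proof of Theorem~\ref{thm:curv}}\label{app:curv}
We show by induction that every call to \halve{} meets the hypotheses of Lemma~\ref{lem:halve}, provided that the earlier calls succeeded. There are at most $2J_1+J_2$ calls, and $(2J_1+J_2)e^{-cN}\le\zeta/T$ when $C_1$ is large enough.

\textbf{First stage.} The invariant is $-P\preceq H\preceq P$. It holds initially, because $|v^\top Hv|\le L\|v\|^2\le dL|v|^2$. Throughout the stage, $P\succeq2^{-J_1}dL\cdot I\succeq(L/2)I$, and hence $L\|v\|^2\le2d\,v^\top Pv$. So the lemma applies with $\chi=1$ and $\nu=L$. No vector can be returned, since $\|H\|\le L$. The two returned matrices restore the two sides of the invariant. Each step replaces $\|P\|$ by at most $\|P\|/2+2\kappa LN$, and initially $\|P\|\le dL$. At the end, therefore, $\|P\|\le L+4\kappa LN\le5\kappa LN$.

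\textbf{Second stage.} After $j$ steps we have $-H\preceq D$ and $D\succeq2^{-j}P$, and so $H\preceq2^jD$. Since $2^{J_2}\le20\kappa NL/\gamma_0=5L/\mu$, we also have $D\succeq(\mu/10)I$. Thus the lemma applies with $\chi=2^j$ and $\nu=\mu$, and \eqref{eq:extra} holds. A returned vector satisfies \ref{h1}. If no vector is returned, then
\[
\|D\|\le2^{-J_2}\|P\|+2\kappa\mu N\le\gamma_0/2+\gamma_0/2,
\]
which gives \ref{h2}.

The first stage uses $O(\ell^4)$ products. The costs in the second stage grow geometrically and sum to $O(\ell^3\sqrt{\kappa NL/\gamma_0})$. \qed

\section{Proofs of Theorems~\ref{thm:frame}, \ref{thm:sd} and~\ref{thm:acc}}\label{app:outer}
Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Assumption \eqref{eq:class} implies
\begin{equation}\label{eq:taylor}
f(x+s)\le f(x)+\langle g,s\rangle+\tfrac12s^\top Hs+\tfrac M6\|s\|^3,\qquad\|\nabla f(x+s)-g-Hs\|_*\le\tfrac M2\|s\|^2.
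\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
By \eqref{eq:taylor}, a step along a vector satisfying \ref{h1} lowers $f$ by at least $\mu^3/(2M^2)-\mu^3/(6M^2)=h$. So does an outcome \ref{g2}. There are at most $\Delta/h$ such iterations, and any other iteration ends with \ref{g1}.
\end{proof}

By Theorem~\ref{thm:curv} and a union bound, with probability at least $1-\zeta$ every call to \curv{} in the first $T$ iterations succeeds. We work on this event.

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
When a certificate is returned, $\|g\|_*\le\epsilon$ and $v^\top Hv\ge-v^\top Dv\ge-\gamma\|v\|^2$ for all $v$. So \ref{g1} holds, and Theorem~\ref{thm:frame} applies. Each steepest descent step lowers $f$ by at least $\epsilon^2/(2L)$. Each iteration needs one further gradient, at the point where descent stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $s^*$ minimize \eqref{eq:model}. Put $\delta=\gamma_0r/(8L)$ and $\eta=\mu\delta^2/(20d)$, and note that $\eta\le\gamma_0r^2/6$. Since $f(x)\le f(x^0)$, we have $\|g\|_*^2\le2L\Delta$. Hence $\mathfrak m(0)-\mathfrak m(s^*)\le\|g\|_*^2/(2\gamma_0)\le L\Delta/\gamma_0$. By \ref{h2} and \eqref{eq:extra},
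\[
D\preceq H+2D\preceq(2+5\alpha L/\gamma_0)D.
\]
So (K1), applied in the metric $D$, gives $\mathfrak m(\tilde s)\le\mathfrak m(s^*)+\eta$ after $O(\ell\sqrt{\alpha L/\gamma_0})$ products. Strong convexity and \eqref{eq:extra} then give $\|\tilde s-s^*\|^2\le20d\eta/\mu=\delta^2$.

\textbf{Case I}: $\|\tilde s\|\ge r$. Let $t=r/\|\tilde s\|\le1$ and $\mathfrak m_0(s)=\mathfrak m(s)-\frac{\gamma_0}2\|s\|^2$. The function $\mathfrak m_0$ is convex and vanishes at $0$, and $\mathfrak m(\tilde s)\le\eta$. Therefore
\[
\mathfrak m_0(t\tilde s)\le t\,\mathfrak m_0(\tilde s)\le\eta-\gamma_0r^2/2\le-\gamma_0r^2/3.
\]
By \eqref{eq:taylor} and $D\succ0$, the step lowers $f$ by at least $\gamma_0r^2/3-Mr^3/6=\gamma_0^3/(6M^2)\ge h$. This is \ref{g2}.

\textbf{Case II}: $\|\tilde s\|<r$. Optimality gives $g+Hs^*=-2Ds^*-\gamma_0\nabla\psi(s^*)$, so $\|g+Hs^*\|_*\le3\gamma_0(r+\delta)$. Hence
\[
\|\nabla f(x+\tilde s)\|_*\le3\gamma_0(r+\delta)+L\delta+Mr^2/2\le4\gamma_0^2/M\le\epsilon.
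\]
Also $v^\top\nabla^2f(x+\tilde s)v\ge-(\gamma_0+Mr)\|v\|^2\ge-\gamma\|v\|^2$. This is \ref{g1}.

By Theorems~\ref{thm:frame} and~\ref{thm:curv}, the total number of calls is $O(T\ell^4\sqrt{\kappa L/\gamma_0})$. Substituting $\alpha=O(\kappa\ell)$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We may assume that $T_2/\log^3(2d)$ exceeds a large constant, since otherwise the bound is zero. We begin with three lemmas. The first extracts coordinates from the norm.

\begin{lemma}\label{lem:frame}
There are an integer $m$ with $10^6\le m\le d$ and a linear map $\Phi:\R^m\to\R^d$ such that, for all $w$ and $i$,
\[
\frac{|w|}{100\sqrt m}\le\|\Phi w\|_*\le|w|,\qquad\|\Phi e_i\|_*^2\ge0.9,\qquad\beta:=\max\{1,\E\|\Phi\xi\|_*\}\le\frac{C\sqrt m\log^2(2d)}{T_2}.
\]
\end{lemma}
\begin{proof}
Take $U$ from (K2). Choose an orthonormal basis $u_1,u_2,\dots$ of $(\ker U)^\perp$ greedily, so that $u_i$ maximizes $\|Uu\|_*$ among unit vectors orthogonal to its predecessors. The numbers $a_i=\|Uu_i\|_*$ are nonincreasing, and $a_1\le1$. If $\Pi_t$ projects onto the span of the $u_i$ with $2^t\le i<2^{t+1}$, then $\sum_i\|U\Pi_te_i\|_*^2\le2^ta_{2^t}^2$. There are at most $1+\log_2d$ such blocks. By the triangle inequality, the index $n$ that maximizes $\sqrt n\,a_n$ satisfies $\sqrt n\,a_n\ge cT_2/\log^2(2d)$. In particular, $n$ is large.

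Let $i_0=\lceil0.9n\rceil$, $J=\{i_0,\dots,n\}$ and $m_0=|J|\ge n/10$. For $i\in J$ put $\varphi_i=Uu_i/a_{i_0}$. The greedy choice gives $\|\sum_{i\in J}w_i\varphi_i\|_*\le|w|$. The choice of $n$ gives $\|\varphi_i\|_*^2\ge a_n^2/a_{i_0}^2\ge0.9$.

Pick $x_k$ with $\|x_k\|=1$ and $\langle\varphi_k,x_k\rangle=\|\varphi_k\|_*$, and let $\Gamma_{ik}=\langle\varphi_i,x_k\rangle$ for $i,k\in J$. The columns of $\Gamma$ have length at most $1$, and $\tr\Gamma\ge0.94m_0$. If $n_1$ singular values of $\Gamma$ are at least $1/2$, then $0.94m_0\le m_0/2+\sqrt{n_1m_0}$, so $n_1\ge m_0/8$. Let $\Pi$ project onto the corresponding left singular vectors. By (K3), there is a set of $m\ge m_0/64$ indices such that $|\Pi w|^2\ge|w|^2/32$ for all $w$ supported on it. Let $\Phi$ have the corresponding $\varphi_i$ as its columns. Then
\[
\|\Phi w\|_*\ge\max_k|(\Gamma^\top w)_k|\ge\frac{|\Pi w|}{2\sqrt{m_0}}\ge\frac{|w|}{100\sqrt m}.
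\]
Finally, $\beta\le1/a_{i_0}\le1/a_n$ by Jensen's inequality, and $m\ge n/640$.
\end{proof}

The second lemma says that the kernel of an almost square Wishart matrix is hard to approach.

\begin{lemma}\label{lem:wishart}
Let $Q\ge1$ and $k\ge CQ$, and let $W=B^\top B$ for a standard Gaussian $(k-1)\times k$ matrix $B$. After any $Q$ adaptive products with $W$, with probability at least $0.98$, every $y$ in the span of the queries satisfies $|Wy|\ge c|y|/k$.
\end{lemma}
\begin{proof}
We may take the queries to be orthonormal. Suppose more generally that $B$ has $n$ rows, and let $y$ be a unit vector. By rotational invariance, $y^\top Wy\sim\chi^2_n$, and the part of $Wy$ orthogonal to $y$ is $\sqrt{y^\top Wy}$ times an independent standard Gaussian vector. The Schur complement $W-Wyy^\top W/(y^\top Wy)$ is an independent Wishart matrix on $y^\perp$ with $n-1$ degrees of freedom. By induction, the transcript is generated from independent variables $\chi^2_n,\dots,\chi^2_{n-Q+1}$ and Gaussian vectors, by a rule that does not depend on $n$.

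The relative entropy between $\chi^2_i$ and $\chi^2_{i+1}$ is $O(1/i)$. By Pinsker's inequality, the transcripts for $n=k-1$ and $n=k$ are within $O(\sqrt{Q/k})\le0.01$ in total variation. The event in the lemma is determined by the transcript. For $n=k$ it has probability at least $0.99$, by (K4).
\end{proof}

The third lemma says that a signal is hard to detect if a small shift of the noise explains it.

\begin{lemma}\label{lem:shift}
Let $\omega$ be a standard Gaussian vector. In each of finitely many steps, a linear map $\mathcal L_t$ and a vector $s_t$ are chosen as functions of the earlier observations. The next observation is $\mathcal L_t\omega$ under $\PP$, and $\mathcal L_t\omega+s_t$ under $\PP'$. Let $\varrho=\inf\{|w|:\mathcal L_tw=s_t\text{ for all }t\}$, with $\inf\emptyset=\infty$. Then every event $E$ determined by the observations satisfies
\[
\PP'(E)\le\PP(E)+\PP(\varrho>0.1)+0.05.
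\]
\end{lemma}
\begin{proof}
Let $V_t$ be the sum of the row spaces of $\mathcal L_1,\dots,\mathcal L_t$. Let $w_t\in V_t$ be the shortest solution of the first $t$ equations, if there is one, with $w_0=0$. Both are known before observation $t$. The vector $w_{t-1}$ is the projection of $w_t$ onto $V_{t-1}$, so the increments $w_t-w_{t-1}$ are orthogonal.

Fix a history for which $w_t$ exists. Under $\PP$ we have $\omega=\bar\omega+\omega^\perp$, where $\bar\omega\in V_{t-1}$ is determined by the history and $\omega^\perp$ is standard Gaussian on $V_{t-1}^\perp$. Under $\PP'$ the same holds with $\bar\omega-w_{t-1}$ in place of $\bar\omega$. The next observation is therefore $\mathcal L_t(\bar\omega+\omega^\perp)$ under $\PP$, and $\mathcal L_t(\bar\omega+\omega^\perp+w_t-w_{t-1})$ under $\PP'$. The relative entropy between these laws is at most $|w_t-w_{t-1}|^2/2$.

Let $\PP''$ follow the conditional laws of $\PP'$ as long as $w_t$ exists and $|w_t|\le0.1$, and those of $\PP$ afterwards. By the chain rule and Pinsker's inequality, $\PP''$ is within $0.05$ of $\PP$ in total variation. It agrees with $\PP'$ on subsets of $\{\varrho\le0.1\}$. Hence $\PP'(E^c)\ge\PP''(E^c,\varrho\le0.1)\ge\PP(E^c)-\PP(\varrho>0.1)-0.05$.
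\end{proof}

We now prove the theorem. By Lemma~\ref{lem:frame}, and since unused calls can be added, it suffices to rule out an algorithm with
\begin{equation}\label{eq:Q}
1\le Q\le c_0\Big(\frac{\sqrt m}{\beta\log(2m)}\Big)^{2/7},
\end{equation}
where $c_0$ is a small absolute constant.

\textbf{The noise.} Let $k=\lceil CQ\rceil$ as in Lemma~\ref{lem:wishart}, and let $b=\lceil\beta^2\rceil\le m$. Let $W$ be block diagonal, with independent blocks $W_1,\dots,W_b$ distributed as in that lemma. Let $G\in\R^{kb\times m}$ and $K\in\R^{m\times m}$ be independent standard Gaussian matrices. Define
\[
H_0=\theta\,G^\top WG+\sigma(K+K^\top)+\tfrac1{25}I,\qquad\theta=\frac{c_1}{k^2b\log(2m)},\qquad\sigma=\frac1{150\sqrt m}.
\]
By (K4), (K5) and Markov's inequality, with probability at least $0.97$ we have
\[
\|K\|_2\le3\sqrt m,\qquad\|W\|_2\le Ck\log(2m),\qquad\max_{\|x\|\le1}|G\Phi^\top x|^2\le Ckb.
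\]
For a small constant $c_1$, these bounds imply
\begin{equation}\label{eq:valid}
H_0\succeq0,\qquad\|\Phi H_0\Phi^\top\|\le0.1.
\end{equation}

\textbf{The functions.} Let $\vartheta$ be the even function with $\vartheta(0)=0$ and $\vartheta''(t)=\min\{|t|,2\}$. For $j\in\{1,\dots,m\}$, define
\[
f_j(x)=\tfrac12y^\top(H_0-e_je_j^\top)y+\sum_{i=1}^m\vartheta(y_i),\qquad y=\Phi^\top x.
\]
We have $|\Phi^\top x|\le\|x\|$ and $\vartheta(t)-t^2/2\ge-2/3$. So under \eqref{eq:valid}, $f_j$ satisfies \eqref{eq:class} with $L=3$ and $M=\Delta=1$. Each oracle call to $f_j$ can be simulated by one product with $H_0-e_je_j^\top$, without knowing $j$.

\textbf{Critical points reveal $j$.} Assume \eqref{eq:valid}, and let $x$ be $(10^{-8},1/2)$-critical for $f_j$. Put $\mathcal I(x)=\{i:|y_i|>0.1\}$. We claim that
\begin{equation}\label{eq:list}
j\in\mathcal I(x),\qquad|\mathcal I(x)|\le m/10.
\end{equation}
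Choose $v$ with $\|v\|=1$ such that $z=\Phi^\top v$ has $z_j^2\ge0.9$, and recall that $|z|\le1$. If $|y_j|\le0.1$, then $v^\top\nabla^2f_j(x)v\le0.1-0.9\cdot0.9+2\cdot0.1<-1/2$. This proves the first part.

For the second part, write $\nabla f_j(x)=\Phi w$, where $w=H_0y-y_je_j+(\vartheta'(y_i))_i$. By Lemma~\ref{lem:frame}, $|w|\le10^{-6}\sqrt m$. The function $t\vartheta'(t)$ equals $|t|^3/2$ for $|t|\le2$, and $2t^2-2|t|$ otherwise. It follows that $t^2\le4+t\vartheta'(t)$ and $t^2\le2+\frac34t\vartheta'(t)$. With $\Theta=\sum_iy_i\vartheta'(y_i)$, we obtain
\[
\Theta/4-2\le\langle w,y\rangle\le10^{-6}\sqrt{m(4m+\Theta)}\le10^{-6}(2m+\Theta/4).
\]
Thus $\Theta\le16+16\cdot10^{-6}m\le32\cdot10^{-6}m$. Each index in $\mathcal I(x)$ contributes at least $1/2000$ to $\Theta$, which proves \eqref{eq:list}.

Let $E_j$ be the event that the output satisfies \eqref{eq:list}. Write $\PP_j$ for the law of the simulation with $H_0-e_je_j^\top$, and $\PP_0$ for its law with $H_0$. In every case the run is cut off after $Q$ calls. We have shown that $\frac1m\sum_j\PP_j(E_j)\ge0.97/2$. Fix the algorithm's random seed so that this still holds. We may assume that the simulation makes exactly $Q$ products, with orthonormal queries $V=(v_1,\dots,v_Q)$. By the definition of $E_j$,
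\begin{equation}\label{eq:null}
\frac1m\sum_j\PP_0(E_j)\le0.1.
\end{equation}

\textbf{The noise is large on every query.} We work under $\PP_0$. Put $Y=WGV$, and let $v$ be a unit vector in the span of $V$ that minimizes $|WGv|$, chosen as a function of $V$ and $Y$. Let $G_i$ be the block of rows of $G$ that corresponds to $W_i$, and let $n_i$ be a unit vector in the kernel of $W_i$.

Given $W$, the matrices $WG$ and $H_0$ are jointly independent of the row $n_i^\top G_i$. So is $v$, which is a function of them. Hence $n_i^\top G_iv$ is standard Gaussian, and $|G_iv|\ge0.01$ with probability at least $0.99$.

Next, condition on $G$, $K$ and all blocks other than $W_i$. The vectors $G_iv_1,\dots,G_iv_Q$ are then adaptive queries to $W_i$. By Lemma~\ref{lem:wishart}, $|W_iG_iv|\ge c|G_iv|/k$ with probability at least $0.98$.

So each block has both properties with probability at least $0.97$. By Markov's inequality, with probability at least $0.94$, at least half of the blocks do. In that case the least singular value of $Y$ satisfies
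\begin{equation}\label{eq:smin}
s_{\min}(Y)=|WGv|\ge c\sqrt b/k.
\end{equation}

\textbf{The noise hides $j$.} Condition on $W$, and apply Lemma~\ref{lem:shift} with $\omega=(G,K)$. Split product $t$ into two observations. The first is $z_t=Gv_t$, with no shift; it is not shown to the algorithm. The second is $\theta G^\top Wz_t+\sigma(K+K^\top)v_t$, with shift $-e_je_j^\top v_t$. It is linear in $\omega$ once $z_t$ is fixed, and it determines the answer to the query.

Put $a=V^\top e_j$ and $e^\perp=e_j-Va$. When \eqref{eq:smin} holds, let $Y^+$ be the pseudoinverse of $Y$, and define
\[
\dot G^\top=-\theta^{-1}e^\perp a^\top Y^+,\qquad\dot K=-(2\sigma)^{-1}Vaa^\top V^\top.
\]
Then $\dot GV=0$ and $\theta\dot G^\top Y+\sigma(\dot K+\dot K^\top)V=-e_je_j^\top V$. So $(\dot G,\dot K)$ solves all the equations of Lemma~\ref{lem:shift}, and
\[
\varrho\le\frac{|a|}{\theta\,s_{\min}(Y)}+\frac{|a|^2}{2\sigma}.
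\]
Since $\sum_j|V^\top e_j|^2=Q$, at least $99\%$ of the indices $j$ have $|a|^2\le100Q/m$. For these indices, \eqref{eq:smin} and \eqref{eq:Q} give
\[
\varrho\le C\,Q^{7/2}\beta\log(2m)/\sqrt m\le0.1.
\]
Averaging Lemma~\ref{lem:shift} over $W$ and $j$, and using \eqref{eq:null}, we conclude that
\[
\frac1m\sum_j\PP_j(E_j)\le0.1+0.07+0.05<0.97/2.
\]
This is a contradiction. \qed

\section{Other Lemmas}\label{app:other}
We use the following known results.
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item \emph{Accelerated proximal gradient} \cite[Theorem 10.42]{beck}. Let $F(z)=\frac12z^\top Bz+F_0(z)$, where $I\preceq B\preceq\chi I$ and $F_0:\R^d\to\R$ is convex, and let $z^*$ be its minimizer. Each iteration uses one product with $B$ and one proximal map of $F_0$. Started at $0$, the method satisfies
\[
\tfrac12|z_t-z^*|^2\le F(z_t)-F(z^*)\le2(1-\chi^{-1/2})^t\,(F(0)-F(z^*)).
\]
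\item \emph{Type and cotype duality, with Pisier's bound on the $K$-convexity constant} \cite{pisier,tomczak}. In dimension $d$, the constant $T_2$ is at most $C\log(2d)$ times the Gaussian cotype-2 constant of the dual norm. That is, there is a linear map $U$ from a Euclidean space to $\R^d$ with $\E\|U\xi\|_*^2=1$ and $(\sum_i\|Ue_i\|_*^2)^{1/2}\ge cT_2/\log(2d)$.
\item \emph{Restricted invertibility} \cite{spielman}. If $\Pi$ is an orthogonal projection of rank $n_1$ on $\R^{m_0}$, there is a set of at least $\lfloor n_1/4\rfloor$ coordinates such that $|\Pi w|^2\ge n_1|w|^2/(4m_0)$ for all $w$ supported on it.
\item \emph{Gaussian matrices.} If $B$ is standard Gaussian with at most $k$ rows and columns, then $\PP(\|B\|_2>2\sqrt k+t)\le e^{-t^2/2}$. If $B$ is $k\times k$, then $\PP(s_{\min}(B)\le t/\sqrt k)\le Ct$ \cite{edelman}.
\item \emph{Chevet's inequality} (see \cite{tomczak}). If $\|\Phi w\|_*\le|w|$ for all $w\in\R^m$, and $G\in\R^{n\times m}$ is standard Gaussian, then $\E\max_{\|x\|\le1}|G\Phi^\top x|\le C(\E\|\Phi\xi\|_*+\sqrt n)$.
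\end{enumerate}

\end{document}
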